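# Counting the Cases: The Path Complexity of Envy-Free Cake Cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifiers for cake-cutting protocols reason about the paths through a program's conditionals, and even a three-agent protocol can have over a thousand paths. We ask how many are necessary. We work in the language Slice, with strictly positive valuations and continuous primitive operations. In particular, min and max count as primitives rather than branches.

We prove that every envy-free protocol for $n$ agents that always allocates some cake has at least $n!$ paths, however many queries it makes. With free disposal, this bound is exact. A program with no conditionals can cut $n$ pieces, wasting at most any prescribed positive fraction of the cake, so that one of the $n!$ assignments is envy-free and proportional. For $n\ge3$, no protocol of this shape always allocates the whole cake. For the whole cake, we give an envy-free protocol with $2^{O(n^2\log n)}$ paths and an $\varepsilon$-envy-free protocol with $O(n^4/\varepsilon^6)$ paths.

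## 1 Introduction

Two people can share a cake with a single decision: one cuts it in half, and the other picks a side. With three people, the classical solution is already a thicket of cases. Is this a defect of the protocols we happen to know? How many cases does fairness require?

We study this question for *envy-free* division, in which no agent prefers another agent's piece.

### 1.1 Paths in Cake-Cutting Protocols: A Bottleneck for Verification

Bertram, Levinson, and Hsu [5] introduced Slice, a language in which protocols can be written and checked automatically. They attribute the cost of their hardest benchmark to the number of *paths* through it. Their Selfridge–Conway program has 1,800 paths, and their two three-agent programs that may discard cake have 216 each. A faster verifier by Bertram, Lai, and Hsu [4] generates a separate constraint for every path.

Recent work has reduced the number of *queries* needed for envy-freeness to a polynomial in $n$ [2]. One might hope for a similar reduction in paths. Query bounds do not settle the matter. A single path can make any number of queries, compute with the answers, and return pieces with many components.

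### 1.2 This Work: The Exact Number of Paths

We show that the answer is exactly $n!$ when cake may be discarded and each agent must receive a proportional share. The lower bound applies to every protocol that always allocates something, so no redesign can save a path-by-path verifier from factorial growth.

The matching protocol is Cut-Choose for $n$ agents. The cake is cut without any branching, and the only decision is who takes which piece.

All results assume strictly positive valuations and continuous primitives, as defined in Section 2. Our constructions use min and max as primitives. They optimize paths, and the programs may be very long.

**Outline.** After fixing the model (Section 2), we present the following contributions.

- We prove the lower bound of $n!$ paths (Section 3).
- We attain it with an envy-free, proportional protocol whose waste is arbitrarily small (Section 4).
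- We study allocations of the whole cake (Section 5). For $n\ge 3$, cutting can no longer be separated from choosing. Still, $2^{O(n^2\log n)}$ paths suffice, and polynomially many suffice for approximate envy-freeness. We do not determine the exact number in this setting.

Section 6 discusses related work, and Section 7 lists open problems. Longer proofs are in Appendix A.

## 2 Counting Paths: Preliminaries and a Toy Example

### 2.1 Mathematical Preliminaries

**Valuations.** The cake is $[0,1]$, and there are $n\ge2$ agents. Agent $i$ has an additive valuation $V_i$ such that $F_i(x)=V_i([0,x])$ is continuous and strictly increasing from $0$ to $1$. A *profile* is a tuple $V=(V_1,\dots,V_n)$. Profiles converge when the $F_i$ converge uniformly.

The semantics in [5] allows worthless intervals, although the solver axioms in its appendix exclude them. Excluding them strengthens our lower bounds, but it is a hypothesis of our upper bounds.

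**Pieces and allocations.** A *piece* is a finite ordered list of disjoint, possibly degenerate intervals. Here "disjoint" ignores overlaps of length zero. We write $|A|$ for the length of $A$, and call $A$ *null* if $|A|=0$. An *allocation* is a tuple of disjoint pieces $(A_1,\dots,A_n)$. It is

- *$\varepsilon$-envy-free* if $V_i(A_i)\ge V_i(A_j)-\varepsilon$ for all $i,j$, and *envy-free* if this holds with $\varepsilon=0$;
- *proportional* if $V_i(A_i)\ge1/n$ for all $i$;
- *complete* if it covers the cake.

Disjoint pieces that have no owners yet are called *bundles*. A tuple of bundles is *stable* if some bijection from agents to bundles is envy-free.

### 2.2 Programs and Paths

Slice is a loop-free language with tuples, let-bindings, conditionals, primitive operations, and a construct that divides an interval at a point. It has the two Robertson–Webb queries:

- $\mathsf{eval}_i([x,y])$ returns $V_i([x,y])$;
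- $\mathsf{mark}_i(x,v)$ returns the point $y$ with $V_i([x,y])=v$.

A *protocol* is a program that returns an allocation on every profile.

We assume **continuous primitives**: every operation with a non-Boolean result is a total continuous function of non-Boolean arguments. Without some such condition, a primitive could hide a conditional. Boolean-valued operations are unrestricted. Our constructions need only addition, multiplication by rational constants, min, max, and Boolean combinations of comparisons.

**Definition 2.1.** The *path* of a run is the sequence of outcomes of its conditionals. The paths of a protocol are those that occur on some profile. A program without conditionals is *branch-free*.

**Lemma 2.2.** *For each path $p$ there is a map $A^p$, defined on all profiles, that returns $n$ lists of intervals with continuously varying endpoints. If the run on $V$ follows $p$, then it returns $A^p(V)$.*

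*Proof.* Replace each conditional by the branch recorded in $p$. Boolean values now have no effect on the output. Make the remaining constructs total by clipping positions, division points, and mark targets to their legal ranges. The result is a composition of continuous maps, since $F(x)$ and $F^{-1}(y)$ are jointly continuous in the increasing homeomorphism $F$ and the argument. ∎

Conversely, a list of candidates can be turned into a protocol.

**Lemma 2.3.** *Suppose that $N$ branch-free protocols are given, and that on every profile at least one output satisfies a fixed Boolean combination of rational linear inequalities in the $V_i(A_j)$. Then some protocol with at most $N$ paths always satisfies it, and executes at most $\lceil\log_2N\rceil$ conditionals per run.*

*Proof.* Compute all $N$ outputs, padding them with degenerate intervals so that their types agree. Select a good one by binary search. Each guard asks whether the first half of the remaining candidates contains a good output. ∎

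**Cutting a piece without branching.** Let $Q=(I_1,\dots,I_m)$ be a piece and $t$ a real number. In each $I_s$, ask agent $i$ to mark, from the left endpoint, the amount
$$\min\Big(V_i(I_s),\ \max\Big(0,\ t-\sum_{r<s}V_i(I_r)\Big)\Big).$$
The left parts form the *prefix* of $Q$ of $i$-value $t$, with $t$ clipped to $[0,V_i(Q)]$. The right parts form the complementary *suffix*. This operation is branch-free and never gets stuck. All cuts below are made in this way.

### 2.3 Toy Example: Cut-Choose

Cut-Choose has two paths. To see why one is not enough, run a branch-free, complete, envy-free protocol on two uniform valuations. Now add a small bump to agent 1's density, well inside agent 2's piece. The endpoints barely move, so the bump stays in that piece. Agent 2 is still uniform and must receive at least half of the length. Agent 1 is therefore envious.

## 3 A Factorial Lower Bound

**Theorem 3.1.** *Suppose that a protocol for $n$ agents with continuous primitives always returns an envy-free allocation in which some piece is not null. Then it has at least $n!$ paths.*

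The proof is in Appendix A.1. It adds random bumps away from the endpoints of all paths. A path can react only by shifting its endpoints through cake on which everyone agrees, and such cake behaves like money. Money removes envy only when the assignment maximizes total value. For Gaussian bumps, any one path passes this test with probability $1/n!$.

**Corollary 3.2.** *Every such protocol executes at least $\lceil\log_2 n!\rceil$ conditionals on some run. A verifier that emits one constraint per path emits at least $n!$ constraints for it.*

## 4 Cut-Choose for Any Number of Agents

Protocols usually assign pieces to owners in every round, so their path counts multiply. We instead grow ownerless bundles while keeping them stable. The matching that witnesses stability may change from round to round, and the program does not compute it until the end.

### 4.1 Clearing a Market with Min and Max

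A *market* has agents $I$ and labels $J$ with $|I|=|J|\ge1$. It also has real *caps* $c_j$ and increasing homeomorphisms $u_{ij}:\mathbb R\to\mathbb R$. At $x\in\mathbb R^J$, the *favorites* of agent $i$ are the labels attaining
$$w_i(x)=\max_j u_{ij}(x_j).$$
The vector $x$ is *clearing* if $x\le c$ and some bijection gives every agent a favorite.

The next lemma is a version, without outside options, of results of Demange and Gale [6] and of Alaei, Jain, and Malekian [1]. Appendix A.2 gives a proof.

**Lemma 4.1.** *Every market has a greatest clearing vector $x^*=x^*(I,J)$, with the following properties.*

1. *Some label has $x^*_j=c_j$.*
2. *If $T\subseteq J$ is nonempty and $x_j^*<c_j$ throughout $T$, then more than $|T|$ agents have a favorite in $T$.*
3. *Writing $U_h(I,J)=w_h(x^*(I,J))$, we have*
$$x_j^*(I,J)=\max_{i\in I}\ \min\Big(c_j,\ \min_{h\in I-i}u_{hj}^{-1}\big(U_h(I-i,J-j)\big)\Big),$$
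*where an empty minimum is $+\infty$.*

What matters for us is that this recursion contains no conditional.

### 4.2 The Grow Operation

The operation $\mathsf{grow}$ takes disjoint bundles $B_j$ and *reservoirs* $Q_j$. Fix a reference agent $a$, and let $Q_j[t]$ be the prefix of $Q_j$ of $a$-value $t$. Define a market by
$$c_j=V_a(Q_j),\qquad u_{ij}(t)=V_i(B_j)+V_i(Q_j[t])\quad\text{for }0\le t\le c_j,$$
and extend each $u_{ij}$ with slope $1$ outside this range. Strict positivity makes $u_{ij}$ an increasing homeomorphism.

To compute $u_{ij}$, agent $a$ cuts and agent $i$ evaluates. To compute its inverse, they exchange roles. In both cases the linear extension is supplied by adding the amount lost in clipping. Lemma 4.1(3) therefore computes $x^*$ without branching, using $O(4^nn^3)$ such calls.

The operation returns the bundles $B_j\cup P_j$, where $P_j=Q_j[x_j^*]$.

**Lemma 4.2.** *The operation $\mathsf{grow}$ uses up at least one reservoir. Its output is stable whenever $x^*\ge0$, and in particular whenever the input bundles are stable.*

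*Proof.* The first claim is Lemma 4.1(1). If $x^*\ge0$, then $u_{ij}(x_j^*)=V_i(B_j\cup P_j)$, so the output is stable. If the input is stable, then $0$ is clearing, so $x^*\ge0$. ∎

### 4.3 The Protocol

**Theorem 4.3.** *Assume strictly positive valuations. For every $n$ and $\varepsilon\in(0,1)$, a branch-free program with min and max produces stable bundles $B_1,\dots,B_n$ such that every agent values some bundle at least $1/n$, and values the unallocated cake at most $\varepsilon$.*

*Proof.* Start with empty bundles, and let $R$ denote the unallocated cake. Run two phases.

1. For each agent $i$ in turn, cut successive reservoirs $Q_1,\dots,Q_n$ from $R$ with target $i$-values $\max(0,1/n-V_i(B_j))$, and apply $\mathsf{grow}$.
2. For each agent $i$ in turn, repeat $\lceil n\ln(1/\varepsilon)\rceil$ times: cut $R$ into $n$ reservoirs of equal $i$-value, and apply $\mathsf{grow}$.

The bundles only increase, and they remain stable by Lemma 4.2.

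Consider agent $i$'s turn in the first phase. If she already values some bundle at least $1/n$, there is nothing to prove. Otherwise her targets sum to exactly $V_i(R)$, so $V_i(B_j\cup Q_j)=1/n$ for every $j$. One reservoir is used up, which produces a bundle worth $1/n$ to her.

In the second phase, each of her rounds multiplies $V_i(R)$ by at most $1-1/n$. Hence $V_i(R)\le\varepsilon$ at the end. ∎

For $n=2$, the first round is the cutting step of Cut-Choose. In general, each round multiplies the number of listed intervals by $O(n)$. The first phase, which suffices for proportionality, thus makes $2^{O(n\log n)}$ queries.

Applying Lemma 2.3 to the $n!$ assignments of the bundles, and comparing with Theorem 3.1, gives the main result.

**Corollary 4.4.** *Assume strictly positive valuations, continuous primitives that include rational linear arithmetic, min and max, and free disposal. The least number of paths of an envy-free, proportional protocol for $n$ agents is exactly $n!$. The least worst-case number of conditionals executed is exactly $\lceil\log_2n!\rceil$. Both statements remain true if every agent must value the waste at most a given $\varepsilon>0$.*

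## 5 Allocating the Whole Cake

### 5.1 Cutting Cannot Be Separated from Choosing

Theorem 4.3 fails at $\varepsilon=0$ as soon as there are three agents.

**Theorem 5.1.** *For $n\ge3$, no branch-free program with continuous primitives always partitions the whole cake into $n$ stable bundles.*

The proof is in Appendix A.3. As the profile varies, the envy-free matching must switch along a cycle, and at the switch every agent is exactly tied. The last cut is controlled by only one agent, which makes these ties too rare to separate the two matchings.

### 5.2 Approximate Envy-Freeness

Call a non-null piece $R$ *$\eta$-mixed* if, for every prefix $P$, the numbers $V_i(P)/V_i(R)$ differ across agents by at most $\eta$.

**Lemma 5.2.** *For $k$ agents and $\eta\in(0,1)$, there are $O(k^4/\eta^6)$ branch-free programs that subdivide and reorder a piece, such that on every profile and non-null input at least one output is $\eta$-mixed.*

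The proof is in Appendix A.4. It follows that the factorial lower bound depends on exactness.

**Corollary 5.3.** *For strictly positive valuations and $\varepsilon\in(0,1)$, there is a complete $\varepsilon$-envy-free protocol, using min and max, with $O(n^4/\varepsilon^6)$ paths.*

*Proof.* Let agent 1 cut an $(\varepsilon/4)$-mixed ordering of the cake into $n$ equal parts. Each part is worth $1/n\pm\varepsilon/2$ to everyone. Apply Lemma 2.3. ∎

### 5.3 Exact Envy-Freeness

A *state* $(B,R)$ consists of bundles and a residue disjoint from them. It is stable if its bundles are. An *extension* moves parts of the residue into the bundles. A pair $(i,j)$ is *dead* if
$$\max_l V_i(B_l)>V_i(B_j)+V_i(R).$$
This is the usual notion of domination [2, 3]. Dead pairs stay dead in every extension, since the left side cannot fall and the right side cannot rise.

Let $H$ be a bipartite graph between $k\ge2$ agents and $k$ labels. Call $H$ *indecomposable* if every nonempty proper set $T$ of labels has more than $|T|$ neighbors.

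**Lemma 5.4 (Progress).** *There is a family of $k^{O(1)}$ branch-free programs, each returning an extension of its input, with the following property. For every stable state and every indecomposable $H$, one of them returns a stable state in which the residue is null or some edge of $H$ is dead.*

The proof is in Appendix A.5. Its point is that progress requires a choice among polynomially many options, rather than a choice of assignment.

**Theorem 5.5.** *For strictly positive valuations, there is a complete envy-free protocol for $n$ agents, using min and max, with $2^{O(n^2\log n)}$ paths.*

*Proof.* Let $M=n^{O(1)}$ be $n^2+1$ times the largest family size in Lemma 5.4 for $k\le n$. We prove the following claim by induction on the number of edges $|H|$.

> For every $H$, there are at most $M^{|H|}$ branch-free programs such that, on any stable state whose pairs outside $H$ are dead, one returns a stable extension with null residue.

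An envy-free matching uses no dead pair, so we may assume that $H$ has a perfect matching. If there is only one agent, add the residue to her bundle.

Suppose next that a nonempty proper set $T$ of labels has a neighborhood $S$ with $|S|=|T|$. The envy-free matching maps $S$ onto $T$. The state restricted to $S$ and $T$ is therefore stable, and its pairs outside $H$ remain dead. Apply the induction hypothesis to this restriction, with the entire residue. The agents in $S$ lose no value, so they do not envy the other bundles. All pairs between the other agents and $T$ are dead. The full state is therefore stable.

Otherwise $H$ is indecomposable. Follow each program of Lemma 5.4 either by nothing, or by a program for $H-e$ for some edge $e$. This gives at most $M^{|H|}$ programs, one of which succeeds. The claim follows.

Apply the claim to the complete bipartite graph, with empty bundles and the whole cake as residue. Combine each program with each of the $n!$ assignments, and use Lemma 2.3. The protocol has at most $n!\,M^{n^2}$ paths. ∎

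## 6 Related Work

**Branching complexity.** Counting the unavoidable branches of a numerical algorithm goes back to Smale [17], who studied root finding. His model permits division, while ours requires total operations. We know of no earlier path bounds for general cake-cutting protocols.

Sorting-style $\Omega(n\log n)$ bounds are known for restricted classes of proportional protocols [12, 19], and envy-freeness requires $\Omega(n^2)$ queries [13]. These results do not bound paths when queries and continuous operations are free. Goldberg and Iaru [8] move all cuts before all choices in another protocol model, but the choices there may lead to different partitions.

**Markets.** The observation that an envy-free assignment with money maximizes total value is classical; see Halpern and Shah [9]. The lattice property in Lemma 4.1 is due to Demange and Gale [6]. The demand condition and the recursion follow Alaei, Jain, and Malekian [1]. Aziz [2] relates their equilibria to cake trimming. We use the recursion to eliminate branching across many rounds.

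**Envy-free protocols.** Free disposal was studied by Segal-Halevi, Hassidim, and Aumann [16]. Aziz and Mackenzie [3] obtain proportionality by letting each agent cut in turn, with an assignment in every round.

Section 5.3 follows the domination framework of [3] and its recent simplifications [2, 11, 14, 20]. In particular, repairing small envy while bundles change hands appears in [2, 11, 14], and Lemma A.1 is close to the gap argument in [2]. Our addition is to obtain progress from polynomially many branch-free candidates. Mixing is a form of near-exact division [15]. The cyclic ties in Theorem 5.1 are inspired by Stromquist's impossibility theorem for connected pieces [18].

## 7 Conclusion and Future Directions

With positive valuations, continuous primitives, and free disposal, envy-free proportional division needs exactly one case for each assignment. Several questions remain.

**Complete allocations.** Our bounds place the number of paths between $n!$ and $2^{O(n^2\log n)}$. Theorem 5.1 rules out one way of attaining $n!$, but it does not exclude $n!$ paths that use different partitions.

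**Short programs.** Can the branch-free phase have polynomial size? Can it tolerate worthless intervals, where marks become nondeterministic?

**Verification without paths.** Theorem 3.1 does not constrain verifiers that reason about many paths at once. The proof of Theorem 4.3 uses only stability and the specification of $\mathsf{grow}$, which suggests taking both as primitives of a program logic.

## A Omitted Proofs

### A.1 The Lower Bound

*Proof of Theorem 3.1.* Say that a path $p$ is *refuted* at $V$ if two listed intervals of $A^p(V)$ overlap in positive length, or if some agent strictly envies another in $A^p(V)$. Values and lengths of lists are computed by summation. By Lemma 2.2, being refuted is an open condition on $V$. The path followed on $V$ is never refuted at $V$.

Call a profile $V$ *calm* if there is a relatively open set $\Omega\subseteq[0,1]$ such that:

- each $V_i$ has a constant density $\lambda_i>0$ on $\Omega$;
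- for every path $p$ unrefuted at $V$, all intervals of $A^p(V)$ lie in $\Omega$, including degenerate ones.

The uniform profile is calm. Choose a calm $V$ with the fewest unrefuted paths, and let $\mathcal P$ be the set of those paths. Let $\mathcal P^+\subseteq\mathcal P$ consist of the paths for which $A^p(V)$ has a non-null piece. This set contains the path followed on $V$, so it is nonempty. For $p\in\mathcal P^+$, envy-freeness and the constant densities force all $n$ pieces to have the same length $\ell_p>0$.

Suppose that $|\mathcal P^+|<n!$. We construct a calm profile with fewer unrefuted paths.

**Choosing the bumps.** Let $X$ be the set of all endpoints of $A^p(V)$ for $p\in\mathcal P$. Let $C_1,\dots,C_m$ be those intervals between consecutive points of $X$ that lie in one of the listed intervals. They lie in $\Omega$. Let $K_t$ be the closed middle third of $C_t$.

Draw independent centered Gaussians $g_{it}$ with variance $|C_t|$. For $p\in\mathcal P^+$, put
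$$G^p_{ij}=\sum_{t:\,C_t\subseteq A^p_j(V)}g_{it}.$$
For fixed $p$, these entries are independent centered Gaussians with the same variance $\ell_p$. The $n!$ sums $\sum_iG^p_{i\tau(i)}$ are almost surely distinct. By symmetry of the columns, the identity gives the largest sum with probability $1/n!$.

By the union bound, we can fix $g$ so that every $p\in\mathcal P^+$ has a permutation $\tau_p$ with
$$\sum_iG^p_{i\tau_p(i)}>\sum_iG^p_{ii}.\tag{1}$$

**Refuting the paths.** Let $\mu_t$ be the uniform probability measure on $K_t$, and set
$$W_i=V_i/\lambda_i+\epsilon\sum_tg_{it}\mu_t.$$
For small $\epsilon>0$, normalizing the $W_i$ gives a profile $V^\epsilon$, and $V^\epsilon\to V$ as $\epsilon\to0$.

Take $\epsilon$ sufficiently small, and let $p\in\mathcal P$. By continuity, every interval of $A^p(V^\epsilon)$ lies in $\Omega$. It contains $K_t$ if the corresponding interval at $V$ contained $C_t$, and otherwise it misses $K_t$. Hence, for $p\in\mathcal P^+$ and $A=A^p(V^\epsilon)$,
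$$W_i(A_j)=|A_j|+\epsilon G^p_{ij}.\tag{2}$$
Sum $W_i(A_{\tau_p(i)})-W_i(A_i)$ over $i$. The lengths cancel, and the sum is positive by (1). So every path in $\mathcal P^+$ is refuted at $V^\epsilon$.

Paths refuted at $V$ remain refuted. The intervals of paths in $\mathcal P\setminus\mathcal P^+$ lie in $\Omega\setminus\bigcup_tK_t$, an open set on which the densities are still constant. Thus $V^\epsilon$ is calm and has fewer unrefuted paths, a contradiction. ∎

### A.2 Markets

We use Gale's lemma [7] in the following form. Let $|I|=|J|$. Suppose that for each $i\in I$, closed sets $(C_{ij})_{j\in J}$ cover the probability simplex on $J$, and that $C_{ij}$ misses the face $s_j=0$. Then $\bigcap_iC_{i\sigma(i)}\ne\emptyset$ for some bijection $\sigma$.

*Proof of Lemma 4.1.* Choose $K>0$ with $u_{ij}(c_j-K)<\min_lu_{il}(c_l)$ for all $i,j$. For $s$ in the simplex, put
$$x_j(s)=c_j-K\big(1-s_j/\max_ls_l\big).$$
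Some coordinate is at its cap, and a label with $s_j=0$ is nobody's favorite. Gale's lemma therefore gives a clearing vector with a coordinate at its cap.

Now let $x,x'$ be clearing, with matchings $\sigma,\sigma'$. Put
$$T=\{j:x'_j>x_j\},\qquad S=\{i:w_i(x')>w_i(x)\}.$$
Strict monotonicity gives $\sigma'(S)\subseteq T$ and $\sigma^{-1}(T)\subseteq S$. Hence both matchings map $S$ onto $T$. Using $\sigma'$ on $S$ and $\sigma$ elsewhere shows that the coordinatewise maximum of $x$ and $x'$ is clearing.

The clearing vectors above a given one form a compact set. A member with the largest coordinate sum is therefore the greatest clearing vector. This proves existence and (1).

For (2), let $\sigma$ be a matching for $x^*$, and suppose that only the agents in $S=\sigma^{-1}(T)$ have favorites in $T$. Choose caps $c'_j\in(x_j^*,c_j]$ on $T$ so close to $x^*$ that the other agents still prefer their own labels. The greatest clearing vector of the market $(S,T,c')$ dominates $x^*|_T$, and by (1) it differs from $x^*|_T$. Substituting it into $x^*$ gives a larger clearing vector, a contradiction.

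For (3), let $y_{ij}$ denote the minimum in the formula. It suffices to show that $y_{ij}\le x_j^*$ always, and that $y_{ij}\ge x_j^*$ when $j=\sigma(i)$.

If $j=\sigma(i)$, the restriction of $x^*$ is clearing for $(I-i,J-j)$. For every $h\ne i$ we then have
$$u_{hj}(x_j^*)\le U_h(I,J)\le U_h(I-i,J-j),$$
so $y_{ij}\ge x_j^*$.

Suppose that $y_{ij}>x_j^*$ for some $i,j$. Extend $x^*(I-i,J-j)$ to a vector $x'$ by setting $x'_j=y_{ij}$. The matching $\sigma'$ of the smaller market gives each $h\ne i$ a favorite at $x'$. Let $T=\{l:x'_l>x_l^*\}$, which contains $j$.

If $h\ne i$ has a favorite in $T$ at $x^*$, then $w_h(x')>w_h(x^*)$, so $\sigma'(h)\in T-j$. Counting $i$ as well, at most $|T|$ agents have a favorite in $T$ at $x^*$. Since $x'\le c$, this contradicts (2). ∎

### A.3 No Branch-Free Complete Partition

We use two facts from dimension theory [10, Chapters III and IV]. A countable union of compact subsets of $\mathbb R^d$, each of dimension at most $d-2$, has dimension at most $d-2$. A set of dimension at most $d-2$ cannot disconnect a connected open subset of $\mathbb R^d$.

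*Proof of Theorem 5.1.* Suppose that such a program exists. Let $\iota$ be the identity matching, and let $\rho(i)=i+1$ modulo $n$.

**A curve of profiles.** On the uniform profile, each bundle has length $1/n$. Choose a nondegenerate closed interval $K_j$ inside bundle $j$ that avoids all output endpoints.

For $\beta\in[-1,1]$, define $G_{ij}=0$ if $j\in\{i,i+1\}$ and $G_{ij}=-2$ otherwise, except that $G_{11}=\beta$. Add mass $\epsilon G_{ij}$ uniformly on $K_j$ to agent $i$'s valuation, and normalize. Fix $\epsilon$ so small that, for all $\beta$, the densities lie in $[0.9,1.1]$ and the analogue of (2) holds.

By the summation following (2), an envy-free matching must maximize $\sum_iG_{i\sigma(i)}$. So only $\iota$ and $\rho$ can be envy-free along this curve. Moreover, $\iota$ fails at $\beta=-1$ and $\rho$ fails at $\beta=1$.

**Coordinates for runs.** Treat length as the valuation of an extra agent $0$. List as $p_1,\dots,p_q$ all points used in queries, returned by marks, or used as output endpoints, in order of computation. The *transcript* is the array $(F_i(p_t))$ for $0\le i\le n$.

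Each $p_t$ is defined by an equation $F_{a_t}(p_t)=y_t$. Here $a_t$ is fixed by the program, and $y_t$ is a continuous function of the earlier entries. The transcript determines the values of all bundles.

Let $W=[1/2,2]^{nq}$, with coordinates $w_{t,i}$ for $i\ne a_t$. Given $w\in W$, build a transcript inductively. Among $0$, $1$, and the earlier points, find consecutive points $p<p'$ with $F_{a_t}(p)\le y_t\le F_{a_t}(p')$. If $y_t$ has relative position $s\in[0,1]$ in this range, give $F_i(p_t)$ the relative position
$$\frac{w_{t,i}\,s}{w_{t,i}\,s+1-s}$$
between $F_i(p)$ and $F_i(p')$.

All agents then order the points in the same way, ties included. Linear interpolation therefore gives a profile with this transcript. The construction is continuous in $w$: the formula fixes $s=0$ and $s=1$, and when $p$ and $p'$ merge the new entries are squeezed between theirs.

The transcript determines $w_{t,i}$ when $p_t$ is a new point, and leaves it free otherwise. So the map from $W$ to transcripts has connected fibers. Its image contains our curve, because $(1.1/0.9)^2<2$. Since $W$ is compact, the preimage of the curve is connected.

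Let $O$ be the component containing this preimage of the relatively open set where no matching other than $\iota,\rho$ is envy-free. Let $Z\subseteq O$ be the set where both are envy-free. Then $O\setminus Z$ is the disjoint union of two nonempty relatively open sets, according to which matching fails. Thus $Z$ disconnects the interior of $O$, which is connected and dense in $O$.

**The set $Z$ is too small.** On $Z$, every agent satisfies
$$V_i(B_i)=V_i(B_{i+1}).\tag{3}$$
Partition $Z$ according to the order, with ties, of $0,1,p_1,\dots,p_q$. Each of the finitely many parts is locally closed, and so is a countable union of compact sets.

Fix one part. Its order determines which points are true boundaries between different bundles. Let $p_t$ be the true boundary whose first occurrence in the list is latest, with $t$ the index of that occurrence. Suppose that it separates bundles $j$ and $j'$.

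Equation (3) is an affine equation in the entries $F_i(p_r)$ with $r\le t$. The coefficient of $F_i(p_t)$ is nonzero whenever $i\in\{j-1,j,j'-1,j'\}$. As $n\ge3$, there are at least three such agents, and two of them differ from $a_t$.

For these two agents, (3) determines $w_{t,i}$ from the coordinates of earlier steps. So the projection that forgets these two coordinates is injective on the part, and each compact subset of the part embeds in $\mathbb R^{nq-2}$. Hence $\dim Z\le nq-2$, a contradiction. ∎

### A.4 Mixing

Given a piece and an integer $L$, ask each of $k$ agents to cut it into $L$ equal parts. Sort the resulting prefixes by their value to one agent, using a network of min and max. Successive differences divide the piece into at most $kL$ *crumbs*. Each crumb is worth at most a $1/L$ fraction of the piece to every agent, and no branching is needed.

*Proof of Lemma 5.2.* Normalize the input's value to $1$ for everyone, and take $L=\lceil129k/\eta^3\rceil$. Pad the crumbs with empty ones so that their number is a prime $p\in[kL,2kL]$. For each $\alpha\ne0$ and $\beta$ modulo $p$, one program puts crumb $t$ in position $\alpha t+\beta \bmod p$. There are fewer than $p^2=O(k^4/\eta^6)$ programs.

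Choose a program uniformly. Any two crumbs then occupy a uniform pair of distinct positions. The indicators of lying among the first $r$ positions therefore have mean $r/p$ and nonpositive covariances. So an agent's value for the first $r$ crumbs has mean $r/p$ and variance at most $1/L$.

Take as checkpoints $p$ and the multiples of $\lfloor\eta p/4\rfloor$ below it. At most $8/\eta$ checkpoints lie strictly between $0$ and $p$. By Chebyshev's inequality, the probability that some agent deviates from the mean by more than $\eta/4$ at some checkpoint is at most
$$k\cdot\frac8\eta\cdot\frac{16}{\eta^2L}<1.$$
Take a program with no such deviation. Every prefix lies between consecutive checkpoints, so its values differ across agents by at most $3\eta/4$. ∎

### A.5 Progress

Fix $k\ge2$ agents, including the reference agent $a$. We write $v_i$ for a positive rescaling of $V_i$. *In the units of $R$* means that $v_i=V_i/V_i(R)$. Rescaling is used only in the analysis.

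A piece $Y$ is *$\gamma$-agreed* if $|v_i(Y)-v_a(Y)|\le\gamma$ for all $i$. Bundles have *envy at most $\theta$* if some matching is $\theta$-envy-free for the $v_i$.

**Lemma A.1 (Small leftovers).** *Run $\mathsf{grow}$ on $(B,Q)$, leaving suffixes $T_j=Q_j\setminus P_j$. Suppose that the bundles $B_j\cup Q_j$ have envy at most $\theta$, and that every $T_j$ is $\gamma$-agreed. Suppose also that either $B$ is stable, or $v_a(Q_j)>k(\theta+2\gamma)$ for all $j$. Then the output is stable, and $v_a(T_j)\le k(\theta+2\gamma)$ for all $j$.*

*Proof.* Put $t_j=v_a(T_j)$. The smallest $t_j$ is zero. Under either alternative, $t_j\le k(\theta+2\gamma)$ implies $x_j^*\ge0$. So it suffices to show that the sorted $t_j$ have no gap greater than $\theta+2\gamma$.

Suppose otherwise, and let $T$ be the set of labels above the lowest such gap. These labels are below their caps. We always have $u_{ij}(x_j^*)\le V_i(B_j\cup P_j)$. Equality holds for $j\notin T$, since $x_j^*\ge0$ there.

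Let $\sigma$ be the matching with envy at most $\theta$. If $\sigma(i)\notin T$ and $j\in T$, then agent $i$ prefers $\sigma(i)$ to $j$ at $x^*$ by at least $t_j-t_{\sigma(i)}-\theta-2\gamma>0$ in rescaled units. Thus at most $|T|$ agents have a favorite in $T$, contradicting Lemma 4.1(2). ∎

From now on, put $\theta_0=1/(2k^2)$. The *welfare* of a matching $\sigma$ is $\sum_iv_i(B_{\sigma(i)})$.

**Lemma A.2 (Settling).** *For $\delta\in(0,1]$ there are $(k/\delta)^{O(1)}$ branch-free programs with the following property. Suppose that $R$ is non-null and that, in its units, $B$ has envy at most $\theta_0$ and the welfare of $\sigma$ exceeds that of $\tau$ by at least $\delta$. Then one program returns a stable extension in which some pair $(i,\tau(i))$ is dead.*

*Proof.* Put $\eta=\delta/(20k^3)$. A *pass* orders the residue by a program from Lemma 5.2, cuts it into $k$ reservoirs of equal $a$-value, and applies $\mathsf{grow}$. Our programs consist of two passes. Consider one in which each non-null residue is $\eta$-mixed.

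Suppose that a pass starts with envy at most $\theta\le\theta_0$, in the units of its own residue. Every reservoir, addition, and leftover is a difference of two prefixes, so it is $2\eta$-agreed. The bundles with their full reservoirs have envy at most $\theta+4\eta$. Since $k(\theta+8\eta)<1/k$, Lemma A.1 applies. The output is stable, and the new residue is worth at most $k^2(\theta+10\eta)$ to everyone.

The second pass has $\theta=0$. So, in the original units, the final residue is worth at most $10k^2\eta$. The intermediate residue is $2k\eta$-agreed, which makes each second addition $(2k+2)\eta$-agreed in the original units. The total addition to each bundle is thus $4k\eta$-agreed. These conclusions also hold if the intermediate residue is null.

The final welfare difference is therefore at least $\delta-8k^2\eta$. Some agent $i$ prefers bundle $\sigma(i)$ to bundle $\tau(i)$ by at least
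$$\delta/k-8k\eta\ \ge\ 16k^2\eta,$$
which exceeds her value for the residue. ∎

**Lemma A.3 (Exchange).** *Let $H$ be indecomposable, and let $Y,Y'$ be disjoint pieces. Suppose that two of the numbers $d_i=v_i(Y)-v_i(Y')$ differ by at least $\Delta>0$. Then there are labels $j\ne j'$ with the following property. Take any bundles with $Y\subseteq B_j$ and $Y'\subseteq B_{j'}$. Either before or after exchanging $Y$ and $Y'$, two perfect matchings of $H$ differ in welfare by at least $\Delta/(2k)$.*

*Proof.* By Hall's theorem, every edge of $H$ lies in a perfect matching. Every component therefore has equally many agents and labels, so $H$ is connected. Hence some label $j$ has two neighbors whose $d$-values differ by at least $\Delta/k$.

Choose perfect matchings $\sigma,\tau$ through these two edges, and put $f(l)=d_{\sigma^{-1}(l)}-d_{\tau^{-1}(l)}$. Since $\sum_lf(l)=0$, some $j'$ has $|f(j)-f(j')|\ge\Delta/k$. The exchange changes the welfare difference between $\sigma$ and $\tau$ by exactly $|f(j)-f(j')|$. ∎

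**Lemma A.4 (Disagreement in the residue).** *For $\gamma\in(0,1)$ there are $(k/\gamma)^{O(1)}$ branch-free programs with the following property. Suppose that a stable state has its non-null residue $R$ given as two pieces, one of which is not $\gamma$-agreed in the units of $R$. Then, for every indecomposable $H$, one program returns a stable extension in which an edge of $H$ is dead.*

*Proof.* Cut the disputed piece into crumbs with $L=2k^2+1$. Some crumb $Y$ is not $\gamma/(kL)$-agreed.

Passing to the units of $R\setminus Y$ changes each value $y$ of $Y$ to $y/(1-y)$. This does not decrease differences, and the new values are at most $1/(L-1)=\theta_0$. So adding $Y$ to any one bundle gives envy at most $\theta_0$.

The programs try each crumb and each bundle, and then apply Lemma A.2 with $\delta=\gamma/(2k^2L)$. One succeeds by Lemma A.3 with $Y'=\emptyset$. ∎

*Proof of Lemma 5.4.* Put $C=6k^3$ and $\gamma=1/(24kC)$. The family is the union of the programs in the following four cases. All of them only cut and distribute parts of the residue, so they return extensions even when their case does not apply.

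Agent $a$ cuts $R$ into equal pieces $X_1,\dots,X_k$. Define
$$D_i=\max_jV_i(X_j)-\min_jV_i(X_j).$$

**Case 1: every $D_i$ is zero.** Add $X_j$ to $B_j$. The state is stable and the residue is null.

**Case 2: some $X_j$ is not $\gamma$-agreed in the units of $R$.** Apply Lemma A.4, trying each $j$.

Suppose that neither case holds. Then $CD_i\le2C\gamma V_i(R)\le V_i(X_j)$ for all $i,j$. Let $Z_j$ be the shortest suffix of $X_j$ with
$$V_i(Z_j)\ge CD_i\quad\text{for every }i.$$
It is found by taking the longest of $k$ suffixes, so no conditional is needed. It is non-null, and equality holds for some agent $i_j$.

Apply $\mathsf{grow}$ with reservoirs $Q_j=X_j\setminus Z_j$. This divides each $X_j$ into an addition $P_j$, a leftover $T_j$, and $Z_j$. The new state is stable, with residue $R'=\bigcup_j(T_j\cup Z_j)$. From now on, measure all values, including $D_i$, in the units of $R'$.

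**Case 3: some $T_j$ or $Z_j$ is not $\gamma$-agreed.** Apply Lemma A.4 to the new state, trying each of these $2k$ pieces.

**Case 4: all $T_j$ and $Z_j$ are $\gamma$-agreed.** We show that the $P_j$ are similar enough to be permuted, yet disputed enough for Lemma A.3.

First, $D_i\le v_i(Z_j)/C\le1/C$. Also, for all $j,l$,
$$v_a(Z_j)-\gamma\le v_{i_j}(Z_j)=CD_{i_j}\le v_{i_j}(Z_l)\le v_a(Z_l)+\gamma.$$
So each agent's values for the $Z_j$ differ by at most $4\gamma$, and her values for the $Q_j$ differ by at most $1/C+4\gamma$. Since $B$ is stable, Lemma A.1 gives
$$v_a(T_j)\le k(1/C+6\gamma)\le2k/C.$$
It follows that
$$|v_i(P_j)-v_i(P_l)|\le1/C+5\gamma+2k/C\le3k/C=\theta_0.$$
Thus, for every permutation $\pi$, the bundles $B_j\cup P_{\pi(j)}$ have envy at most $\theta_0$.

Next, $\sum_jv_a(T_j)\le2k^2/C<1/2$, so some $Z_j$ has $v_a(Z_j)\ge1/(2k)$. The agent $i=i_j$ then satisfies
$$D_i\ge\frac{1/(2k)-\gamma}{C}\ge\frac1{3kC}.$$
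Let $X_b$ and $X_{b'}$ be her best and worst pieces, and put $d_h=v_h(P_b)-v_h(P_{b'})$. Agent $a$ values $X_b$ and $X_{b'}$ equally, and the four pieces $T_b,Z_b,T_{b'},Z_{b'}$ are $\gamma$-agreed. Hence
$$d_i-d_a\ge D_i-4\gamma\ge\frac1{6kC}.$$

For every choice of $b\ne b'$ and $j\ne j'$, fix one permutation with $\pi(j)=b$ and $\pi(j')=b'$. Include also the permutation with these two values exchanged. For each of these at most $2k^4$ permutations, apply the programs of Lemma A.2 to the bundles $B_l\cup P_{\pi(l)}$ and the residue $R'$, with $\delta=1/(12k^2C)$. By Lemma A.3, one of them returns a stable extension in which an edge of $H$ is dead.

Each case contributes $k^{O(1)}$ programs, which completes the proof. ∎
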